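\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H}\newcommand{\cD}{\mathcal D}\newcommand{\cN}{\mathcal N}
\newcommand{\PP}{\mathbb P}\newcommand{\EE}{\mathbb E}\newcommand{\RR}{\mathbb R}
\newcommand{\wb}{\mathbf w}\newcommand{\yb}{\mathbf y}\newcommand{\ub}{\mathbf u}
\newcommand{\vb}{\mathbf v}\newcommand{\qb}{\mathbf q}\newcommand{\fb}{\mathbf f}
\newcommand{\Vb}{\mathbf V}\newcommand{\Bb}{\mathbf B}\newcommand{\Ub}{\mathbf U}
\newcommand{\one}{\mathbf 1}\newcommand{\Var}{\operatorname{Var}}

\title{Provable Learning of Optimal Equilibria in Stochastic Games\\ with Generative Models}
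\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A general-sum stochastic game can have many equilibria, and the good ones typically need memory. We study how many samples from a generative model are needed to learn the payoffs of all history-dependent equilibria, together with policies that attain them. Existing approaches to optimal equilibria learn the transition model itself, at a cost quadratic in the number of states $S$. We propose \emph{equilibrium envelope value iteration}, which treats the game as a multi-objective problem and uses a preference vector as the memory of the policy. For $\epsilon\le1$, it reproduces every equilibrium payoff within $\epsilon$ by an $\epsilon$-equilibrium, using $\tilde O(SA/((1-\gamma)^3\epsilon^2))$ samples, where $A$ is the number of joint actions. This rate is minimax optimal up to logarithmic factors. It holds for any number of players, for correlated equilibria, for Nash equilibria with public randomization, and for optimal commitment. We also obtain a bound linear in $S$ for subgame-perfect equilibria, and we show that order $S^2$ samples are necessary when actions are hidden.
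\end{abstract}

\section{Introduction}

Reinforcement learning (RL) is often used to coordinate parties whose interests differ. Two difficulties arise in such systems.

The first is that an arbitrary equilibrium may be of little use. Consider an authority that advises several districts on how much water to draw from a shared reservoir. It may be an equilibrium for every district to draw as much as it can. Restraint may also be an equilibrium, but only if overuse is remembered and punished. The authority wants the equilibrium that is best for its own notion of welfare or fairness, and it may want to see all the options before choosing. It must therefore search over policies that depend on the whole history.

The second is that the dynamics are unknown. The authority has a simulator of the reservoir and a limited budget of runs. Estimation error now affects incentives as well as payoffs: if a promised future reward is overestimated, a district will ignore the advice. The usual safeguard is to estimate the transition model well enough to evaluate every policy. This costs order $S^2A$ samples for $S$ states and $A$ joint actions, whereas a single decision maker needs only order $SA$. We therefore ask:
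\begin{center}
\textit{Can the best equilibria of a stochastic game be learned with as few samples\\ as the optimal policy of a Markov decision process (MDP)?}
\end{center}
We know of no earlier bound for this problem that is linear in $S$, even for two players.

\paragraph{Our contributions}
They can, provided that actions are observed. Our starting point is the work of Zhou, Chen and Gu \cite{zcg} on multi-objective RL (MORL). They index a value function by a preference vector over $m$ objectives. By covering the set of preferences, they show that one data set serves all of them at the price of a factor $m$. We apply this idea with two objectives per player, namely the payoff and the resistance to deviations. Let $\gamma$ be the discount factor and $H=1/(1-\gamma)$.
\begin{itemize}
\item With $\tilde O(SAH^3/\epsilon^2)$ samples, drawn uniformly and in advance, we learn a family of finite-memory $\epsilon$-equilibria that matches every exact equilibrium payoff within $\epsilon$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:eq}). The welfare function and the initial distribution may be chosen afterwards.
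\item For subgame-perfect equilibria, $\tilde O(SAH^6/\epsilon^3)$ samples suffice (Theorem~\ref{thm:perfect}).
\item Learning one optimal equilibrium takes $\Omega(SAH^3/\epsilon^2)$ samples, even with adaptive sampling. If one player's actions are hidden, it takes $\Omega(S^2H^3/\epsilon^2)$ (Proposition~\ref{prop:lower}).
\end{itemize}

\paragraph{Notation}
Bold letters are vectors, and inequalities between vectors hold coordinatewise. We write $\|\cdot\|$ for the supremum norm, $\operatorname{sp}(f)=\max f-\min f$, and $\Delta(\cdot)$ for the set of distributions on a finite set. For $f:\cS\to\RR$, the symbols $\PP f$, $\Var f$ and $\sigma(f)$ denote the mean, variance and standard deviation of $f(s')$ under $s'\sim\PP(\cdot|s,a)$. The pair $(s,a)$ is often omitted. The notation $\tilde O$ hides factors polylogarithmic in $S,A,H,1/\epsilon$ and the inverse failure probability $1/\delta$.

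\section{Related Work}

Earlier work falls into three groups.

\paragraph{Learning some equilibrium}
With a generative model, the rate $SAH^3/\epsilon^2$ is optimal for MDPs up to logarithms \cite{azar,sidford,zurek}, and it is also attained for zero-sum games \cite{zkby}. For general-sum games, model-based methods \cite{liu} and no-regret methods \cite{song,li} learn Nash, correlated or coarse correlated equilibria. They do not control which equilibrium is found.

\paragraph{Finding optimal equilibria}
Abreu, Pearce and Stacchetti \cite{aps} characterized equilibrium payoffs through promised continuation values. Judd, Yeltekin and Conklin \cite{jyc} approximated the resulting sets along finitely many directions, and Marcet and Marimon \cite{mm} used welfare weights as a state variable. Algorithms for stochastic games include \cite{murray,macdermed,abs,zcc}. All of these assume known transitions, and we borrow from them the representation of policies by promises and directions.

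The closest learning result is by Gan, Majumdar, Mandal and Radanovic \cite{gan}. They learn optimal history-dependent commitments in an episodic principal--agent model that also allows private observations. They rely on reward-free exploration, whose cost is quadratic in $S$ \cite{jin}. He and Parker \cite{he} give a PAC method for general-sum Nash equilibria that is also based on bounding the uncertainty in the transitions. In our setting, learning each transition distribution in Hellinger distance would give $\tilde O(S^2AH^3/\epsilon^2)$. We remove a factor $S$ from this baseline.

\paragraph{Multi-objective RL}
The envelope backup is due to Yang, Sun and Narasimhan \cite{yang}, and its finite-sample analysis to \cite{zcg}. Wang \cite{wang} recently reduced the factor $m$ to $\min\{S,\log(em)\}$. These results concern one agent and one weighted sum of objectives at a time. Yu, Tian, Zhang and Sra \cite{yu} study vector payoffs against an opponent and control the average return over many episodes. An equilibrium requires a single policy to meet several guarantees at once, each against a different opponent.

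\medskip
We also use three techniques from elsewhere. Our estimator is a form of variance-reduced value iteration \cite{sidford}, in the recursive version of \cite{jksw}. The use of monotonicity of a variance-corrected mean follows \cite{zjd}. Theorem~\ref{thm:perfect} relies on a result in adaptive data analysis \cite{bassily}.

\section{Preliminaries}

\paragraph{Discounted stochastic games}
There are $n$ players, a set $\cS$ of $S$ states, and a set $\cA=\cA_1\times\dots\times\cA_n$ of $A$ joint actions. Each player has at least two actions, so $n\le\log_2A$. The rewards $r_i:\cS\times\cA\to[0,1]$ and the discount factor $\gamma\in(0,1)$ are known. The kernel $\PP$ is unknown. Given $(s,a)$, the generative model returns an independent draw from $\PP(\cdot|s,a)$.

A \emph{protocol} describes one round of play. It has a compact set of \emph{prescriptions} $x$, a finite set of \emph{responses} $d$, and a finite set of public \emph{outcomes} $o$. The outcome has a known law $p(o|x,d)$, continuous in $x$, and it determines the joint action $a(o)$ that is played. One response, \textsf{obey}, means that nobody deviates. Player $i$ has a set $\cD^i$ of responses, which contains \textsf{obey}. The main examples are the following.
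\begin{itemize}
\item \emph{Correlated play.} Here $x\in\Delta(\cA)$. A recommendation $b\sim x$ is drawn, and player $i$ is told $b_i$. A response of player $i$ is a map $d:\cA_i\to\cA_i$. The outcome is $(b,a)$ with $a=(d(b_i),b_{-i})$. Revealing $b$ afterwards tells a lone deviator nothing new, since the others played $b_{-i}$.
\item \emph{Independent play.} Here $x\in\prod_i\Delta(\cA_i)$. A response of player $i$ replaces $x_i$ by a pure action, and the outcome is the realized joint action.
\item \emph{Commitment.} In either protocol, a leader $i$ who can commit has $\cD^i=\{\textsf{obey}\}$.
\end{itemize}
In each round, a \emph{policy} $\pi$ draws a public signal $z$ from a finitely supported law, and the signal specifies a prescription $x_z$. The law and the prescriptions may depend on the current state and on all past states, signals and outcomes. A \emph{response strategy} picks $d$ after seeing this history and $z$.

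\paragraph{Problem statement}
Fix an initial distribution $\rho$. Let $u_i(\pi)=\EE\sum_{t\ge0}\gamma^tr_i(s_t,a_t)$ when everyone obeys. Let $u_i^\dagger(\pi)\ge u_i(\pi)$ be the supremum of this expectation over response strategies with values in $\cD^i$. The policy is an \emph{$\epsilon$-equilibrium} if $u_i^\dagger(\pi)\le u_i(\pi)+\epsilon$ for all $i$, and an \emph{equilibrium} if this holds with $\epsilon=0$. The three examples give extensive-form correlated equilibria, Nash equilibria with public randomization, and incentive-compatible commitments. A policy is \emph{$\epsilon$-perfect} if its continuation after every history, on or off the path of play, is an $\epsilon$-equilibrium from the current state. It is \emph{perfect} if this holds with $\epsilon=0$.

We seek a family of $\epsilon$-equilibria, with known approximate payoffs, that comes within $\epsilon$ of $\ub(\pi)=(u_i(\pi))_{i\le n}$ for every equilibrium $\pi$. Some slack in the incentives is needed, because an arbitrarily small change in $\PP$ can break an indifference and destroy an equilibrium.

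\paragraph{Guarantee vectors}
We solve a more general problem with $m$ objectives. Objective $j$ has a reward $g_j:\cS\times\cA\to[0,1]$ and a nonempty set $\cD_j$ of responses. The \emph{guarantee vector} $\Vb^\pi(s)\in[0,H]^m$ has coordinates
\[
V_j^\pi(s)=\inf\ \EE\Big[\sum_{t\ge0}\gamma^tg_j(s_t,a_t)\,\Big|\,s_0=s\Big],
\]
where the infimum is over response strategies with values in $\cD_j$. An argument $\rho$ in place of $s$ means the average over $s\sim\rho$. For equilibria we take $m=2n$ and
\begin{equation}\label{eq:reduction}
(g_i,\cD_i)=(r_i,\{\textsf{obey}\}),\qquad(g_{n+i},\cD_{n+i})=(1-r_i,\cD^i).
\end{equation}
Then $V_i^\pi(\rho)=u_i(\pi)$ and $V^\pi_{n+i}(\rho)=H-u_i^\dagger(\pi)$. Thus $\pi$ is an $\epsilon$-equilibrium exactly when $V_i^\pi(\rho)+V_{n+i}^\pi(\rho)\ge H-\epsilon$ for all $i$.

A \emph{plan} $(x,\yb)$ consists of a prescription $x$ and a promised continuation vector $\yb(o)\in\RR^m$ for each outcome. Its value at $s$ is the vector $\Bb(s,x,\yb)$ with coordinates
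\[
B_j(s,x,\yb)=\min_{d\in\cD_j}\sum_op(o|x,d)\big[g_j(s,a(o))+\gamma y_j(o)\big].
\]
Let $\vb_{z,o}(s')$ be the guarantee vector at $s'$ of the continuation of $\pi$ after $(s,z,o)$. A response strategy can be chosen separately after each history, so
\begin{equation}\label{eq:bellman}
\Vb^\pi(s)=\EE_z\,\Bb(s,x_z,\qb_z),\qquad\qb_z(o)=[\PP\vb_{z,o}](s,a(o)).
\end{equation}

\paragraph{The envelope backup}
In \cite{yang,zcg}, the backup for a preference $\wb$ chooses the best continuation among the vectors stored for all preferences $\wb'$. We adapt it as follows. Let $\cW$ be a finite subset of the probability simplex in $\RR^m$ that contains its vertices. For a table $Q:\cS\times\cA\times\cW\to\RR$, define the envelope
\[
Y_Q(s,a)=\big\{\yb\in\RR^m:\ \operatorname{sp}(\yb)\le H,\quad\wb^\top\yb\le Q(s,a;\wb)\text{ for all }\wb\in\cW\big\}.
\]
A plan is \emph{$Q$-admissible} at $s$ if $\yb(o)\in Y_Q(s,a(o))$ for all $o$. Set
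\begin{equation}\label{eq:backup}
[\cH Q](s;\wb)=\max\big\{\wb^\top\Bb(s,x,\yb):\ (x,\yb)\text{ is $Q$-admissible at }s\big\}.
\end{equation}

\begin{proposition}[Contraction]\label{prop:contraction}
The maximum in \eqref{eq:backup} is attained by a plan with $\|\yb(o)\|\le\|Q\|+H$ for all $o$. Moreover, $\|\cH0\|\le1$ and $\|\cH Q-\cH Q'\|\le\gamma\|Q-Q'\|$.
\end{proposition}

In MORL each preference defines an ordinary MDP, so \cite{zcg} can apply a single-objective bound at each point of a cover. Here the minimum in $B_j$ is taken before the objectives are weighted. The policy must then switch preferences in reaction to what it observes, which couples all the preferences. In addition, the maximizing \emph{vector} in \eqref{eq:backup} can be discontinuous in $Q$, although its weighted value is continuous. The next section addresses both issues.

\section{Equilibrium envelope value iteration (EEVI)}

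Algorithm~\ref{alg} has three phases. For $\epsilon\in(0,1]$ and $\delta\in(0,1)$, put
\[
\kappa=\epsilon/50,\qquad\beta=\kappa/H,\qquad\lambda=\kappa/H^2.
\]
Let $\cW$ consist of the probability vectors in $\RR^m$ whose entries are multiples of $1/K$, where $K=\lceil m/\lambda\rceil$. Every probability vector is within $\ell_1$ distance $\lambda$ of $\cW$, and $|\cW|\le\binom{K+m}{m}\le(9/\lambda)^m$. Set
\[
L=\log\frac{16mSA|\cW|}{\delta},\qquad
N_0=\Big\lceil\frac{2L}{\beta^2}\Big\rceil,\qquad
N=\Big\lceil\frac{2L}{\lambda\beta}\Big\rceil,\qquad
T=\Big\lceil H\log\frac1\beta\Big\rceil.
\]

\paragraph{Data collection phase}
At every $(s,a)$, EEVI draws $2T$ small batches of $N_0$ next states, one large batch of $N$ next states, and $N$ pairs of next states. All draws are independent, and all preferences share them.

\paragraph{Evaluation phase}
This phase works only with weighted values. The routine $\textsc{Pass}(V_0,Q_0)$ computes, for $t=1,\dots,T$,
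\begin{equation}\label{eq:pass}
V_t=\cH Q_{t-1},\qquad Q_t=Q_{t-1}+\hat\PP_t(V_t-V_{t-1}),
\end{equation}
and returns $(V_T,Q_T)$. Here $\hat\PP_t$ is the empirical kernel of an unused small batch, applied separately for each $\wb$. EEVI runs one pass, re-estimates the mean of the result with the large batch, and runs a second pass. The final table $Q$ gives a maximizing plan $(x_{s,\wb},\yb_{s,\wb})$ for every $(s,\wb)$. We denote its value by
\begin{equation}\label{eq:vhat}
\hat\Vb(s;\wb)=\Bb(s,x_{s,\wb},\yb_{s,\wb}).
\end{equation}

\paragraph{Synthesis phase}
It remains to deliver the promises $\yb_{s,\wb}(o)$. The vectors $\hat\Vb$ are now fixed, so one fresh batch can evaluate all of them. Averaging over the $N$ pairs $(s'_l,s''_l)$ drawn at $(s,a)$, let
\begin{equation}\label{eq:U}
U_j(s,a;\wb)=\frac1N\sum_{l=1}^N\Big[\hat V_j(s'_l;\wb)+\lambda\big(\hat V_j(s'_l;\wb)-\hat V_j(s''_l;\wb)\big)^2\Big].
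\end{equation}
For every $(s,\wb,o)$, choose a lottery over the next preference:
\begin{equation}\label{eq:lottery}
\nu_{s,\wb,o}\in\arg\max_{\nu\in\Delta(\cW)}\ \min_j\Big[\sum_{\wb'}\nu(\wb')\Ub(s,a(o);\wb')-\yb_{s,\wb}(o)\Big]_j.
\end{equation}
The learned policy uses a preference as its public signal and as its only memory. In state $s$ with preference $\wb$, it prescribes $x_{s,\wb}$, observes $o$, and draws the next preference from $\nu_{s,\wb,o}$, independently of the next state. We write $\pi_\wb$ for this policy started at $\wb$, and $\pi_\nu$ when the first preference is drawn from $\nu$. Since that draw is public, $\Vb^{\pi_\nu}=\sum_\wb\nu(\wb)\Vb^{\pi_\wb}$. We likewise put $\hat\Vb(\rho;\nu)=\sum_\wb\nu(\wb)\hat\Vb(\rho;\wb)$.

\begin{algorithm}[ht]
\caption{Equilibrium envelope value iteration (EEVI)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A protocol, objectives $(g_j,\cD_j)_{j\le m}$, parameters $\gamma,\epsilon,\delta$, and a generative model.
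\STATE Draw $2TN_0+3N$ next states at every $(s,a)$.
\STATE $(\bar V,\bar Q)\leftarrow\textsc{Pass}(0,0)$.
\STATE $(V',Q)\leftarrow\textsc{Pass}(\bar V,\hat\PP\bar V)$, where $\hat\PP$ is the empirical kernel of the large batch.
\STATE Choose maximizing plans for $\cH Q$ as in Proposition~\ref{prop:contraction}, and define $\hat\Vb$ by \eqref{eq:vhat}.
\STATE Compute the lotteries \eqref{eq:lottery}.
\RETURN $\hat\Vb$ and $\{\pi_\wb\}_{\wb\in\cW}$.
\end{algorithmic}
\end{algorithm}

Our main result shows that the learned policies keep their promises, and that no policy can guarantee much more.

\begin{theorem}\label{thm:main}
For any protocol, any $m$ objectives, $\epsilon\in(0,1]$ and $\delta\in(0,1)$, Algorithm~\ref{alg} uses
\[
O\bigg(\frac{SA}{(1-\gamma)^3\epsilon^2}\Big(m\log\frac{2H}{\epsilon}+\log\frac{SA}{\delta}\Big)\log\frac{2H}{\epsilon}\bigg)
\]
samples. With probability at least $1-\delta$, both of the following hold.
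\begin{enumerate}
\item[(a)] $\Vb^{\pi_\wb}(s)\ge\hat\Vb(s;\wb)-\epsilon\one$ for all $s\in\cS$ and $\wb\in\cW$.
\item[(b)] For every policy $\pi$ and every $\rho\in\Delta(\cS)$, there is $\nu\in\Delta(\cW)$ with $\hat\Vb(\rho;\nu)\ge\Vb^\pi(\rho)-\epsilon\one$.
\end{enumerate}
\end{theorem}

For the objectives \eqref{eq:reduction}, let $\hat\ub(\nu)$ be the first $n$ coordinates of $\hat\Vb(\rho;\nu)$. The learner can compute the polytope
\[
\cN=\big\{\nu\in\Delta(\cW):\ \hat V_i(\rho;\nu)+\hat V_{n+i}(\rho;\nu)\ge H-2\epsilon\text{ for all }i\big\}.
\]

\begin{corollary}\label{cor:eq}
With $\tilde O(SA/((1-\gamma)^3\epsilon^2))$ samples, the following hold with probability at least $1-\delta$, simultaneously for all $\rho$.
\begin{enumerate}
\item[(i)] For every $\nu\in\cN$, the policy $\pi_\nu$ is a $4\epsilon$-equilibrium and $\|\ub(\pi_\nu)-\hat\ub(\nu)\|\le3\epsilon$.
\item[(ii)] For every equilibrium $\pi$, some $\nu\in\cN$ has $\|\ub(\pi_\nu)-\ub(\pi)\|\le2\epsilon$.
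\item[(iii)] Let $F:\RR^n\to\RR$ be any nondecreasing function that is $1$-Lipschitz in $\|\cdot\|$, and let $\hat\nu$ maximize $F(\hat\ub(\nu))$ over $\cN$. Then $F(\ub(\pi_{\hat\nu}))\ge F(\ub(\pi))-2\epsilon$ for every equilibrium $\pi$.
\end{enumerate}
\end{corollary}

\begin{remark}
Part (iii) covers the average payoff, the minimum payoff, and the payoff of a committed leader. The factor $m$ paid for covering the preferences is only logarithmic here, because $m=2n\le2\log_2A$. The learned policies have $O(n\log(2H/\epsilon))$ bits of memory, while the benchmark policies may have unbounded memory.
\end{remark}

\begin{remark}
For correlated play, \eqref{eq:backup} is a linear program in the variables $x(b)$ and $x(b)\yb(b,a)$, by the substitution used in \cite{gan}. The minimum over maps $d$ splits into one minimum for each recommendation $b_i$. For fixed $n$, EEVI therefore solves polynomially many linear programs, each with polynomially many variables and constraints. For independent play, our result is only statistical.
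\end{remark}

\begin{remark}
Theorem~\ref{thm:main} also covers zero-sum stochastic games with incomplete information on one side \cite{am}, where only the opponent knows which of $g_1,\dots,g_m$ is the true payoff. Prescriptions are the mixed actions of the uninformed player, and responses are the opponent's actions. Under a prior $\mathbf p$, a policy secures $\mathbf p^\top\Vb^\pi(\rho)$. Maximizing $\mathbf p^\top\hat\Vb(\rho;\nu)$ therefore gives a $2\epsilon$-optimal strategy, for all priors at once.
\end{remark}

Corollary~\ref{cor:eq} measures the gain from deviating at the start of play. Imposing the incentive constraints after every history destroys the contraction in Proposition~\ref{prop:contraction}. A different evaluation phase still keeps the sample size linear in $S$.

\begin{theorem}\label{thm:perfect}
Consider correlated or independent play, with or without commitment, and let $\epsilon\in(0,1]$. There is an algorithm that uses $\tilde O(SA/((1-\gamma)^6\epsilon^3))$ samples and returns $\hat\Vb$ and $\{\pi_\wb\}$ such that, with probability at least $1-\delta$, every $\pi_\nu$ is $2\epsilon$-perfect, and (i)--(iii) of Corollary~\ref{cor:eq} hold with $\pi$ ranging over perfect policies.
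\end{theorem}

We turn to lower bounds, which already apply to the task of finding one optimal equilibrium.

\begin{definition}
An algorithm is \emph{$\epsilon$-correct with budget $M$} if it makes at most $M$ queries, possibly adaptively, and for every game and given $\rho$ it achieves the following with probability at least $0.9$: it outputs an $\epsilon$-equilibrium $\hat\pi$ with $u_1(\hat\pi)\ge u_1(\pi)-\epsilon$ for every equilibrium $\pi$.

A policy for correlated play is \emph{blind} if it does not depend on the actions actually played by player~2. It may still depend on past states, signals and recommendations. In the \emph{hidden-action} problem, both $\hat\pi$ and $\pi$ are required to be blind.
\end{definition}

\begin{proposition}\label{prop:lower}
There is an absolute constant $c_0>0$ such that the following hold for $S\ge5$, $\gamma\ge1/2$ and $0<\epsilon\le H/320$.
\begin{enumerate}
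\item[(a)] For correlated or independent play, every $\epsilon$-correct algorithm has $M\ge c_0SAH^3/\epsilon^2$.
\item[(b)] For the hidden-action problem with two players and two actions each, every $\epsilon$-correct algorithm has $M\ge c_0S^2H^3/\epsilon^2$.
\end{enumerate}
\end{proposition}

\begin{remark}
Part (a) is the familiar MDP lower bound \cite{azar,zurek}. We include a proof because our algorithms may output history-dependent policies. Together with Corollary~\ref{cor:eq}, it shows that the minimax sample complexity is $\tilde\Theta(SA/((1-\gamma)^3\epsilon^2))$ for $\epsilon\le\min\{1,H/320\}$. Part (b) shows that observing actions is essential. A blind policy must infer deviations from the next state, and so it must learn which next states are evidence of a deviation.
\end{remark}

\section{Conclusion}

We have shown that the full set of equilibrium payoffs of a discounted stochastic game, and policies that attain them, can be learned at the minimax rate of an MDP with the same joint actions. The method shares one data set across a cover of preference vectors, as in MORL, and lets the policy move between preferences to provide incentives. Two questions remain open: the optimal dependence on $H$ and $\epsilon$ for perfect equilibria, where our bounds do not match, and the optimal rate for $\epsilon>1$.

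\appendix

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Proposition~\ref{prop:contraction}]
The set $Y_Q(s,a)$ contains $-\|Q\|\one$, so admissible plans exist. Given one, raise each $\yb(o)$ along $\one$ until some constraint $\wb^\top\yb(o)\le Q(s,a(o);\wb)$ is tight. This does not decrease $\Bb$. Tightness and $\operatorname{sp}(\yb(o))\le H$ give $\|\yb(o)\|\le\|Q\|+H$. Admissible plans with this bound form a compact set, so the maximum is attained.

For $Q=0$, the choice $\yb=0$ is admissible, and every admissible $\yb$ is nonpositive because $\cW$ contains the vertices. Hence $0\le\cH0\le1$. Finally, $Y_Q$ grows with $Q$, and $Y_{Q+c}=Y_Q+c\one$ for constants $c$. So $\cH$ is monotone and $\cH(Q+c)=\cH Q+\gamma c$, which gives the contraction.
\end{proof}

We use $\kappa\le1/50$, $\lambda H=\beta$ and $\beta H=\kappa$ throughout. Let $Z$ be a random variable with standard deviation $\sigma_Z$ and $|Z-\EE Z|\le b$, and let $\bar Z$ be the mean of $N$ independent copies. Since $2L/N\le\lambda\beta$, Bernstein's inequality gives, with probability at least $1-2e^{-L}$,
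\begin{equation}\label{eq:bernstein}
|\bar Z-\EE Z|\le\sigma_Z\sqrt{\lambda\beta}+b\lambda\beta/3.
\end{equation}

The first lemma describes the output of the evaluation phase.

\begin{lemma}\label{lem:eval}
Let $Q$ be the table in Algorithm~\ref{alg} and let $V=\cH Q$. With probability at least $1-\delta/2$, we have $\|Q\|,\|V\|\le2H$ and, at every $(s,a,\wb)$,
\[
|Q-\PP V|\le\lambda\Var V+\beta.
\]
\end{lemma}

\begin{proof}
Let $\zeta=\kappa/\sqrt H$. Then $\zeta=H\sqrt{\lambda\beta}$, $\zeta^2=\kappa\beta=H\beta^2$ and $\gamma^T\le\beta\le\zeta$.

\emph{One pass.} Condition on the input $(V_0,Q_0)$ and put $R=\|\cH Q_0-V_0\|$. Write $V_{T+1}=\cH Q_T$. By Proposition~\ref{prop:contraction} and \eqref{eq:pass},
\[
\|V_{t+1}-V_t\|\le\gamma\|Q_t-Q_{t-1}\|\le\gamma\|V_t-V_{t-1}\|,
\]
so $\|V_{t+1}-V_t\|\le\gamma^tR$ for $0\le t\le T$. It follows that
\begin{equation}\label{eq:move}
\max_{t\le T+1}\|V_t-V_0\|\le HR,\qquad\|Q_T-Q_0\|\le HR,\qquad\|\cH Q_T-V_T\|\le\zeta R.
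\end{equation}
Next,
\[
(Q_T-\PP V_T)-(Q_0-\PP V_0)=\sum_{t=1}^T(\hat\PP_t-\PP)(V_t-V_{t-1}).
\]
The function $V_t-V_{t-1}$ is determined before batch $t$ is used. At a fixed $(s,a,\wb)$, the right side is therefore a sum of $TN_0$ martingale differences. Those from batch $t$ lie in intervals of length $2\gamma^{t-1}R/N_0$, and the squared lengths sum to at most $4R^2H/N_0$. By the Azuma--Hoeffding inequality,
\begin{equation}\label{eq:mart}
|(Q_T-\PP V_T)-(Q_0-\PP V_0)|\le\zeta R
\end{equation}
except with probability $2\exp(-\zeta^2N_0/(2H))\le2e^{-L}$.

\emph{The first pass.} Here $R\le1$. So $\|\bar V\|\le H$, $\|\bar Q-\PP\bar V\|\le\zeta$ and $\|\cH\bar Q-\bar V\|\le\zeta$.

\emph{The large batch.} This batch is independent of $\bar V$. By \eqref{eq:bernstein} with $b=2H$,
\begin{equation}\label{eq:anchor}
|\hat\PP\bar V-\PP\bar V|\le\sigma(\bar V)\sqrt{\lambda\beta}+\zeta^2\le2\zeta.
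\end{equation}

\emph{The second pass.} Now $R\le\|\hat\PP\bar V-\bar Q\|+\|\cH\bar Q-\bar V\|\le4\zeta$. By \eqref{eq:move}, $\|V-\bar V\|\le4\zeta H$ and $\|V-V'\|\le4\zeta^2$. Also, $\|Q\|$ and $\|V\|$ are at most $H+4\zeta H\le2H$. Combining \eqref{eq:mart}, \eqref{eq:anchor} and $\sigma(\bar V)\le\sigma(V)+4\zeta H$ gives
\[
|Q-\PP V|\le\sigma(\bar V)\sqrt{\lambda\beta}+9\zeta^2
\le\sigma(V)\sqrt{\lambda\beta}+13\zeta^2
\le\frac\lambda2\Var V+\Big(\frac12+13\kappa\Big)\beta.
\]
This is at most $\lambda\Var V+\beta$. We used three events for each $(s,a,\wb)$, with total failure probability at most $6SA|\cW|e^{-L}\le\delta/2$.
\end{proof}

The next lemma converts weighted inequalities on the cover into a vector inequality.

\begin{lemma}\label{lem:cover}
Suppose that vectors $\yb$ and $(\fb_\wb)_{\wb\in\cW}$ satisfy $\|\fb_\wb-\yb\|\le CH$ and $\wb^\top\fb_\wb\ge\wb^\top\yb-\eta$ for all $\wb\in\cW$. Then some $\nu\in\Delta(\cW)$ has $\sum_\wb\nu(\wb)\fb_\wb\ge\yb-(\eta+C\beta)\one$.
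\end{lemma}

\begin{proof}
For a probability vector $\mathbf p$, choose $\wb\in\cW$ with $\|\mathbf p-\wb\|_1\le\lambda$. Then $\mathbf p^\top(\fb_\wb-\yb)\ge-\eta-C\beta$. By the minimax theorem,
\[
\max_\nu\min_{\mathbf p}\sum_\wb\nu(\wb)\,\mathbf p^\top(\fb_\wb-\yb)
=\min_{\mathbf p}\max_\wb\mathbf p^\top(\fb_\wb-\yb)\ge-\eta-C\beta.\qedhere
\]
\end{proof}

We now show that the computed envelope dominates all policies. The argument is deterministic, so no union bound over policies or histories is needed.

\begin{lemma}\label{lem:complete}
Suppose that $V=\cH Q$, $\|V\|\le2H$ and $Q\ge\PP V-\lambda\Var V-\beta$. Then $\wb^\top\Vb^\pi(s)\le V(s;\wb)+2\kappa$ for all $\pi$, $s$ and $\wb\in\cW$.
\end{lemma}

\begin{proof}
At a fixed $(s,a)$, let $\Psi(f)=\PP f-\lambda\Var f$. This functional is concave, and $\Psi(f+c)=\Psi(f)+c$. Its derivative in $f(s')$ is $\PP(s'|s,a)[1-2\lambda(f(s')-\PP f)]$. Hence it is monotone on the convex set $\{f:\operatorname{sp}(f)\le4H\}$.

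Let $\psi(v)=v-4\lambda v(H-v)$ on $[0,H]$, applied coordinatewise to vectors. The function $\psi$ is convex, increasing and $2$-Lipschitz. It takes values in $[0,H]$, and $v-\kappa\le\psi(v)\le v$. For $f:\cS\to[0,H]$ we have $\PP\psi(f)=\psi(\PP f)+4\lambda\Var f$ and $\Var\psi(f)\le4\Var f$. Therefore
\begin{equation}\label{eq:psi1}
\Psi(\psi(f))\ge\psi(\PP f).
\end{equation}
For $g\in[0,1]$ and $q\in[0,H]$, convexity also gives
\begin{equation}\label{eq:psi2}
\psi(g+\gamma q)\le(1-\gamma)\psi(Hg)+\gamma\psi(q)\le g+\gamma\psi(q).
\end{equation}

Define the finite number
\[
D=\sup_{\pi,\,s,\,\wb\in\cW}\big[\wb^\top\psi(\Vb^\pi(s))-V(s;\wb)\big].
\]
Fix $\pi$ and $s$, and use the notation of \eqref{eq:bellman}. A continuation of $\pi$ is itself a policy, so $V(\cdot;\wb)\ge\wb^\top\psi(\vb_{z,o}(\cdot))-D$. Apply the hypothesis at $(s,a(o))$, then monotonicity of $\Psi$, and then concavity of $\Psi$ with \eqref{eq:psi1}. For every $\wb\in\cW$, this gives
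\begin{align*}
Q(s,a(o);\wb)&\ge\Psi(V(\cdot;\wb))-\beta\\
&\ge\Psi\big(\wb^\top\psi(\vb_{z,o})\big)-D-\beta
\ \ge\ \wb^\top\psi(\qb_z(o))-D-\beta.
\end{align*}
The vector $\yb_z(o)=\psi(\qb_z(o))-(D+\beta)\one$ has span at most $H$, so the plan $(x_z,\yb_z)$ is $Q$-admissible. By \eqref{eq:psi2}, Jensen's inequality and monotonicity of $\psi$,
\[
\Bb(s,x_z,\yb_z)\ge\psi\big(\Bb(s,x_z,\qb_z)\big)-\gamma(D+\beta)\one.
\]
Since $V(s;\wb)\ge\wb^\top\Bb(s,x_z,\yb_z)$ for every $z$, averaging over $z$ and using Jensen's inequality in \eqref{eq:bellman} gives
\[
V(s;\wb)\ge\wb^\top\psi(\Vb^\pi(s))-\gamma(D+\beta).
\]
Thus $D\le\gamma(D+\beta)$, and so $D\le H\beta=\kappa$. The claim follows from $\psi(v)\ge v-\kappa$.
\end{proof}

The last lemma shows that the synthesis phase delivers the promises.

\begin{lemma}\label{lem:sound}
Fix a table $Q$ and $Q$-admissible plans $(x_{s,\wb},\yb_{s,\wb})$ with $\|\yb_{s,\wb}(o)\|\le3H$, independently of the sampled pairs. Define $\hat\Vb$ by \eqref{eq:vhat} and put $V(s;\wb)=\wb^\top\hat\Vb(s;\wb)$. Suppose that $Q\le\PP V+\lambda\Var V+\beta$. Then, with probability at least $1-\delta/2$, we have $\Vb^{\pi_\wb}(s)\ge\hat\Vb(s;\wb)-30\kappa\one$ for all $s$ and $\wb$.
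\end{lemma}

\begin{proof}
\emph{Accuracy of $\Ub$.} Note that $\|\hat\Vb\|\le1+3\gamma H\le3H$. Fix $(s,a,\wb,j)$ and put $f=\hat V_j(\cdot;\wb)$. A summand $Z=f(s')+\lambda(f(s')-f(s''))^2$ of \eqref{eq:U} lies in $[-3H,4H]$ and has mean $\PP f+2\lambda\Var f$. Since $\EE(f(s')-f(s''))^4\le72H^2\Var f$, its standard deviation is at most $(1+\sqrt{72}\,\beta)\sigma(f)\le2\sigma(f)$. By \eqref{eq:bernstein},
\begin{equation}\label{eq:Uerr}
|U_j(s,a;\wb)-\PP f-2\lambda\Var f|\le2\sigma(f)\sqrt{\lambda\beta}+7\beta^2/3\le\lambda\Var f+2\beta.
\end{equation}
This holds for all indices except with probability $2mSA|\cW|e^{-L}\le\delta/2$. We work on that event.

\emph{One promise.} Fix $(s,\wb,o)$, and write $a=a(o)$ and $\yb=\yb_{s,\wb}(o)$. For every $\wb'\in\cW$, admissibility, the hypothesis, convexity of the variance and \eqref{eq:Uerr} give
\begin{align*}
\wb'^\top\yb\le Q(s,a;\wb')
&\le\sum_jw'_j\big[\PP\hat V_j(\cdot;\wb')+\lambda\Var\hat V_j(\cdot;\wb')\big]+\beta\\
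&\le\wb'^\top\Ub(s,a;\wb')+3\beta.
\end{align*}
By Lemma~\ref{lem:cover} with $C=7$, the optimal value in \eqref{eq:lottery} is at least $-10\beta$. Fix $j$ and let $\xi=\hat V_j(s';\wb')$, where $s'\sim\PP(\cdot|s,a)$ and $\wb'\sim\nu_{s,\wb,o}$ are independent. The upper bound in \eqref{eq:Uerr} and the law of total variance give
\begin{equation}\label{eq:promise}
y_j\le\EE\xi+3\lambda\Var\xi+12\beta,
\end{equation}
where the mean and variance are over both $s'$ and $\wb'$. The right side is at most $3H+39\kappa\le4H$.

\emph{Summing over time.} Let $\chi(v)=v+6\lambda v^2$. On $[-4H,4H]$ this function is convex, increasing and $2$-Lipschitz, because $48\lambda H\le1$. By \eqref{eq:promise},
\[
\chi(y_j)\le\chi(\EE\xi)+6\lambda\Var\xi+24\beta=\EE\chi(\xi)+24\beta.
\]
For $g\in[0,1]$, convexity gives
\[
\chi(g+\gamma y_j)\le(1-\gamma)\chi(Hg)+\gamma\chi(y_j)\le g+6\beta+\gamma\chi(y_j).
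\]
Take any $d\in\cD_j$ and let $o\sim p(\cdot|x_{s,\wb},d)$. By definition, $\hat V_j(s;\wb)$ is at most the mean of $g_j(s,a(o))+\gamma[\yb_{s,\wb}(o)]_j$. Monotonicity of $\chi$, Jensen's inequality and the last two displays yield
\[
\chi(\hat V_j(s;\wb))\le\EE\big[g_j(s,a(o))+\gamma\chi(\hat V_j(s';\wb'))\big]+30\beta.
\]
The expectation is over one round of the learned policy under the response $d$. The inequality holds for all $s$, $\wb$ and $d\in\cD_j$, so it can be iterated along any response strategy. As $\chi(\hat V_j)$ is bounded, we obtain
\[
\hat V_j(s;\wb)\le\chi(\hat V_j(s;\wb))\le V_j^{\pi_\wb}(s)+30H\beta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm uses $SA(2TN_0+3N)$ samples, and $L=O(m\log(2H/\epsilon)+\log(SA/\delta))$. This gives the stated count.

Assume the event of Lemma~\ref{lem:eval}, which does not involve the sampled pairs. The chosen plans have $\|\yb_{s,\wb}(o)\|\le3H$ and $\wb^\top\hat\Vb(s;\wb)=[\cH Q](s;\wb)$. Lemma~\ref{lem:sound} then gives (a), except with a further probability $\delta/2$, since $30\kappa\le\epsilon$.

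For (b), Lemma~\ref{lem:complete} gives $\wb^\top\hat\Vb(\rho;\wb)\ge\wb^\top\Vb^\pi(\rho)-2\kappa$ for all $\wb\in\cW$. Lemma~\ref{lem:cover} with $C=4$ provides $\nu$ with $\hat\Vb(\rho;\nu)\ge\Vb^\pi(\rho)-6\kappa\one$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eq}]
The sample bound follows from $m\le2\log_2A$. By Theorem~\ref{thm:main}(a), every $\nu\in\cN$ satisfies
\[
\hat u_i(\nu)-\epsilon\le u_i(\pi_\nu)\le u_i^\dagger(\pi_\nu)\le H-\hat V_{n+i}(\rho;\nu)+\epsilon\le\hat u_i(\nu)+3\epsilon.
\]
This proves (i). Let $\pi$ be an equilibrium, and take $\nu$ from Theorem~\ref{thm:main}(b). Since $V_i^\pi(\rho)+V^\pi_{n+i}(\rho)=H$, we have $\nu\in\cN$. Also $\Vb^{\pi_\nu}(\rho)\ge\Vb^\pi(\rho)-2\epsilon\one$, so
\[
u_i(\pi)-2\epsilon\le u_i(\pi_\nu)\le u_i^\dagger(\pi_\nu)\le u_i^\dagger(\pi)+2\epsilon=u_i(\pi)+2\epsilon.
\]
This proves (ii). For (iii), the same $\nu$ gives
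\[
F(\ub(\pi_{\hat\nu}))\ge F(\hat\ub(\hat\nu))-\epsilon\ge F(\hat\ub(\nu))-\epsilon\ge F(\ub(\pi))-2\epsilon.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:perfect}}

We use two published results. First, every finite discounted stochastic game has a stationary profile that is a Nash equilibrium from every state \cite{fink}. Such a profile is perfect in each of our protocols. The second result is the following.

\begin{lemma}[Bassily et al.\ \cite{bassily}]\label{lem:ada}
There is an absolute constant $c$ and a mechanism with the following property. Given $c\eta^{-3}\log^c(2Sk/(\eta\delta'))$ independent samples from a distribution on $S$ points, it answers $k$ adaptively chosen queries $f:\cS\to[0,1]$. With probability at least $1-\delta'$, every answer is within $\eta$ of the true mean of the query.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:perfect}]
Use the objectives \eqref{eq:reduction}. Define $\cH^\circ$ as in \eqref{eq:backup}, with the additional constraints
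\begin{equation}\label{eq:ic}
\yb(o)\in[0,H]^m\text{ for all }o,\qquad B_i(s,x,\yb)+B_{n+i}(s,x,\yb)\ge H\text{ for all }i.
\end{equation}
Replace the evaluation phase by a decreasing iteration in the style of \cite{aps}. Start with $Q\equiv H$. In each round, compute $V=\cH^\circ Q$, which takes values in $[0,H]$, and obtain an estimate $\tilde Q$ of $\PP V$. Lower by $\beta/3$ every entry with $Q>\tilde Q+2\beta/3$, and stop if there is none. Abort if some maximization is infeasible or if more than $k_0=\lceil3HSA|\cW|/\beta\rceil+1$ rounds are needed.

The estimates come from one copy of the mechanism in Lemma~\ref{lem:ada} for each $(s,a)$, applied to the queries $V(\cdot;\wb)/H$. We take $k=k_0|\cW|$, $\eta=\lambda/3$ and $\delta'=\delta/(2SA)$. The copies have independent data, so each may regard the others as part of the procedure that chooses its queries. With probability at least $1-\delta/2$, we thus have $\|\tilde Q-\PP V\|\le\beta/3$ in every round. Assume this event. Since $\log k=O(n\log(2H/\epsilon)+\log(SA))$, the sample size is $\tilde O(SAH^6/\epsilon^3)$.

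We claim that throughout the iteration,
\begin{equation}\label{eq:invariant}
Q(s,a;\wb)\ge\wb^\top[\PP\Vb^\pi](s,a)\qquad\text{for all }s,a,\wb\text{ and all perfect }\pi.
\end{equation}
This holds at the start. Suppose that it holds in some round, and let $\pi$ be perfect. The continuations of $\pi$ are perfect, so the plans $(x_z,\qb_z)$ in \eqref{eq:bellman} are $Q$-admissible. For such a plan, $H-B_i-B_{n+i}$ is player $i$'s gain from deviating after the signal $z$. These gains are nonnegative and have mean zero, so \eqref{eq:ic} holds for every $z$ in the support. Hence every maximization is feasible, and
\begin{equation}\label{eq:dominate}
V(s;\wb)\ge\wb^\top\Vb^\pi(s)\qquad\text{for all perfect }\pi.
\end{equation}
An entry that is lowered remains above $\tilde Q+\beta/3\ge\PP V$. By \eqref{eq:dominate}, this preserves \eqref{eq:invariant}.

In particular $Q\ge0$ at all times, so the iteration stops within $k_0$ rounds. At that point $Q\le\PP V+\beta$. Run the synthesis phase on the maximizing plans of $\cH^\circ Q$, with fresh pairs. Lemma~\ref{lem:sound} gives property (a) of Theorem~\ref{thm:main}, except with probability $\delta/2$. By (a) and \eqref{eq:ic}, every $\pi_\wb$ is a $2\epsilon$-equilibrium from every state. Every continuation of $\pi_\nu$ is a public mixture of these policies, so $\pi_\nu$ is $2\epsilon$-perfect.

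Finally, \eqref{eq:dominate} and Lemma~\ref{lem:cover} give property (b) for all perfect $\pi$. The proof of Corollary~\ref{cor:eq} now applies unchanged.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}

Put $\alpha=160\epsilon/H\le1/2$ and $G=1/(1-\gamma^2)\ge H/2$. Let $M_s$ be the number of queries made at state $s$.

\begin{proof}[Proof of part (a)]
Take $k=S-1$ active states and one absorbing state. Every player earns $1$ in an active state and $0$ in the absorbing state, and $\rho$ is uniform on the active states. Each active state $s$ has a special joint action $a_s$, drawn independently and uniformly. The game stays at $s$ with probability $\gamma+\alpha/H$ under $a_s$, and with probability $\gamma$ under any other action. Otherwise it is absorbed. Always playing $a_s$ maximizes the common payoff, so it is an equilibrium. Its value is at least $G$. Any other action therefore has optimality gap at least $\gamma\alpha G/H\ge\alpha/4$.

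Let $\Pr_0$ refer to obedient play in the game with no special actions. For a policy $\hat\pi$, define
\[
f_s(a)=G^{-1}\sum_{t\ge0}\gamma^t\,{\Pr}_0(s_t=s,\ a_t=a\mid s_0=s).
\]
This is a distribution on $\cA$ that depends only on $\hat\pi$. Every history that stays at $s$ is at least as likely in the true game as under $\Pr_0$. The loss of $\hat\pi$ from $s$ is the expected discounted sum of its optimality gaps, so it is at least
\[
(\alpha/4)\,G\,(1-f_s(a_s))\ge20\epsilon\,(1-f_s(a_s)).
\]
An $\epsilon$-correct algorithm thus has $k^{-1}\sum_s\EE f_s(a_s)\ge0.9\cdot0.95$. Let $M'=20M/k$. At most $k/20$ states have $M_s>M'$, so some state $s$ satisfies
\[
\EE\big[f_s(a_s)\,1\{M_s\le M'\}\big]\ge3/4.
\]

Modify the algorithm to stop and output $f_s=0$ when it is about to exceed $M'$ queries at $s$. Let $\EE_0$ denote expectation when $s$ has no special action and the other states keep their prior, and let $M_{s,a}$ count the queries at $(s,a)$. Compare this instance with the one where $a_s=a$. Only queries at $(s,a)$ differ, and each contributes a Kullback--Leibler divergence of
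\[
\mathrm{kl}\big(1/H,\,(1-\alpha)/H\big)\le4\alpha^2/H,
\]
by the inequality $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. The chain rule, Pinsker's inequality and Jensen's inequality give
\[
\frac34\le\frac1A\sum_a\Big(\EE_0f_s(a)+\sqrt{2\alpha^2\,\EE_0M_{s,a}/H}\Big)\le\frac12+\sqrt{\frac{2\alpha^2M'}{AH}}.
\]
Hence $M\ge kAH/(640\alpha^2)$, which is of order $SAH^3/\epsilon^2$.
\end{proof}

\begin{proof}[Proof of part (b)]
\emph{The game.} Let $k=\lfloor(S-2)/3\rfloor$. There are $k$ job states, $2k$ result states $(l,e)\in\{1,\dots,k\}\times\{\pm1\}$, and two absorbing states, \textsf{paid} and \textsf{unpaid}. Any remaining states are absorbing and unreachable. The distribution $\rho$ is uniform on the job states. Player~1 chooses whether to pay, and player~2 chooses whether to work or shirk. The unknown parameter $\theta$ is uniform on $\{\pm1\}^{k\times k}$.

At job state $s$, the game stays with probability $\gamma$, whatever the actions. Given that it leaves, it moves to $(l,e)$ with probability $1/(2k)$ if player~2 shirks, and with probability $(1+\alpha e\theta_{sl})/(2k)$ if player~2 works. At a result state, player~1's action selects \textsf{paid} or \textsf{unpaid}. At a job state, player~1 earns $1$ if player~2 works, and player~2 earns $c=\gamma^2\alpha/2$ by shirking. Player~2 also earns $1$ per round in \textsf{paid}. All other rewards are zero.

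Consider the blind policy that always recommends work and, after job $s$, recommends paying at $(l,e)$ exactly when $e=\theta_{sl}$. One round of work raises the probability of payment by $(1-\gamma)\alpha/2$. This is worth $\gamma^2H(1-\gamma)\alpha/2=c$, so player~2 is indifferent. Player~1 cannot affect her own payoff. The policy is therefore an equilibrium with $u_1=G$.

\emph{A good policy reveals $\theta$.} Let $\hat\pi$ be a blind $\epsilon$-equilibrium with $u_1(\hat\pi)\ge G-\epsilon$. Compare obedience with the deviation in which player~2 always shirks at job states. Let $\tau$ be the last round spent at the job state, so that $\EE\gamma^\tau=G/H$. The joint law of $\tau$ and of the history that $\hat\pi$ uses up to round $\tau$ depends neither on the deviation nor on $\theta$. Given that history, let $h(l,e)$ be the probability that $\hat\pi$ recommends paying at $(l,e)$. Define
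\[
t_{sl}=\frac HG\,\EE\Big[\gamma^\tau\,1\{\text{work is recommended in round }\tau\}\,\big(h(l,1)-h(l,-1)\big)\,\Big|\,s_0=s\Big].
\]
Then $t_{sl}\in[-1,1]$ depends only on $\hat\pi$. Put $\Gamma=k^{-2}\sum_{s,l}\theta_{sl}t_{sl}$.

The deviation gains $c\,u_1(\hat\pi)$ at job states. Payment is worth $\gamma^{\tau+2}H$, so the deviation loses
\[
\frac1k\sum_s\gamma^2H\cdot\frac GH\cdot\frac{\alpha}{2k}\sum_l\theta_{sl}t_{sl}=cG\,\Gamma
\]
in payments. Thus $c(G-\epsilon)-cG\Gamma\le\epsilon$. Since $c\le1$ and $cG\ge\alpha H/16=10\epsilon$, we get $\Gamma\ge0.8$. An $\epsilon$-correct algorithm therefore has $\EE\Gamma\ge0.9\cdot0.8-0.1\ge1/2$.

\emph{The cost of learning $\theta$.} We use Assouad's method. Let $P_\theta$ be the law of the algorithm's transcript, and let $\theta^{sl}$ be $\theta$ with entry $(s,l)$ flipped. The flip affects only queries at $s$. Each contributes a divergence of at most
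\[
\frac{\alpha}{kH}\log\frac{1+\alpha}{1-\alpha}\le\frac{4\alpha^2}{kH}.
\]
Pairing $\theta$ with $\theta^{sl}$ and applying Pinsker's and Jensen's inequalities gives
\[
\EE[\theta_{sl}t_{sl}]\le\EE\,\mathrm{TV}(P_\theta,P_{\theta^{sl}})\le\sqrt{\frac{2\alpha^2\,\EE M_s}{kH}}.
\]
Averaging over $(s,l)$ and using $\sum_sM_s\le M$ yields $1/2\le\sqrt{2\alpha^2M/(k^2H)}$. Hence $M\ge k^2H/(8\alpha^2)$, which is of order $S^2H^3/\epsilon^2$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{abs} D.~Abreu, B.~Brooks, and Y.~Sannikov. Algorithms for stochastic games with perfect monitoring. \emph{Econometrica}, 2020.
\bibitem{aps} D.~Abreu, D.~Pearce, and E.~Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica}, 1990.
\bibitem{am} R.~Aumann and M.~Maschler. \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
\bibitem{azar} M.~G. Azar, R.~Munos, and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 2013.
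\bibitem{bassily} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.
\bibitem{fink} A.~M. Fink. Equilibrium in a stochastic $n$-person game. \emph{Journal of Science of the Hiroshima University}, 1964.
\bibitem{gan} J.~Gan, R.~Majumdar, D.~Mandal, and G.~Radanovic. Stochastic principal-agent problems: Efficient computation and learning. arXiv:2306.03832, 2023.
\bibitem{he} A.~Y. He and D.~Parker. Robust PAC learning of concurrent stochastic games. arXiv:2609.04189, 2026.
\bibitem{jin} C.~Jin, A.~Krishnamurthy, M.~Simchowitz, and T.~Yu. Reward-free exploration for reinforcement learning. \emph{ICML}, 2020.
\bibitem{jksw} Y.~Jin, I.~Karmarkar, A.~Sidford, and J.~Wang. Truncated variance reduced value iteration. \emph{NeurIPS}, 2024.
\bibitem{jyc} K.~Judd, S.~Yeltekin, and J.~Conklin. Computing supergame equilibria. \emph{Econometrica}, 2003.
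\bibitem{li} G.~Li, Y.~Chi, Y.~Wei, and Y.~Chen. Minimax-optimal multi-agent RL in Markov games with a generative model. \emph{NeurIPS}, 2022.
\bibitem{liu} Q.~Liu, T.~Yu, Y.~Bai, and C.~Jin. A sharp analysis of model-based reinforcement learning with self-play. \emph{ICML}, 2021.
\bibitem{macdermed} L.~MacDermed and C.~Isbell. Solving stochastic games. \emph{NeurIPS}, 2009.
\bibitem{mm} A.~Marcet and R.~Marimon. Recursive contracts. \emph{Econometrica}, 2019.
\bibitem{murray} C.~Murray and G.~Gordon. Finding correlated equilibria in general sum stochastic games. Technical report, Carnegie Mellon University, 2007.
\bibitem{sidford} A.~Sidford, M.~Wang, X.~Wu, L.~F. Yang, and Y.~Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. \emph{NeurIPS}, 2018.
\bibitem{song} Z.~Song, S.~Mei, and Y.~Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? \emph{ICLR}, 2022.
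\bibitem{wang} Y.~Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.
\bibitem{yang} R.~Yang, X.~Sun, and K.~Narasimhan. A generalized algorithm for multi-objective reinforcement learning and policy adaptation. \emph{NeurIPS}, 2019.
\bibitem{yu} T.~Yu, Y.~Tian, J.~Zhang, and S.~Sra. Provably efficient algorithms for multi-objective competitive RL. \emph{ICML}, 2021.
\bibitem{zcc} H.~Zhang, Y.~Cheng, and V.~Conitzer. Efficiently solving turn-taking stochastic games with extensive-form correlation. \emph{EC}, 2023. arXiv:2412.16934.
\bibitem{zkby} K.~Zhang, S.~Kakade, T.~Ba\c{s}ar, and L.~F. Yang. Model-based multi-agent RL in zero-sum Markov games with near-optimal sample complexity. \emph{NeurIPS}, 2020.
\bibitem{zjd} Z.~Zhang, X.~Ji, and S.~S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. \emph{COLT}, 2021.
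\bibitem{zcg} D.~Zhou, J.~Chen, and Q.~Gu. Provable multi-objective reinforcement learning with generative models. arXiv preprint, 2020.
\bibitem{zurek} M.~Zurek and Y.~Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.
\end{thebibliography}

\end{document}
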